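# Polynomial Inapproximability of Quantized Neural Networks of Degree Four and Higher

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficiently wide binary-weight networks with bilinear neurons can be trained by semidefinite programming to within a constant factor of the regularized optimum. We show that no such guarantee is possible from degree four onward. For every polynomial activation of degree $k\ge4$, the best polynomial-time approximation ratio in input dimension $d$ is $d^{\Theta(k)}$, however wide the network may be. The lower bound also applies to quadratic networks with two hidden layers. It assumes that 3SAT with $s$ clauses requires time $2^{s/\mathrm{polylog}\,s}$, a weakening of the Exponential Time Hypothesis that is consistent with the recent refutation of that hypothesis. The same reduction gives polynomial-factor hardness for quartic forms on the hypercube and for constraint satisfaction of arity five. The main tool is a test that compresses a list of polynomials by sorting it, which we analyze with a sum-product argument.

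## 1 Introduction

We study networks $f(x)=\sum_{j=1}^m\alpha_j\sigma(u_j^Tx)$ with a polynomial activation $\sigma$, and the training problem

$$p^*=\inf_{m,\ u_j\in\{-1,1\}^d,\ \alpha\in\mathbb R^m}\ \frac1n\sum_{i=1}^n|f(x_i)-y_i|+\beta d\,\|\alpha\|_1 .\tag{1}$$

The width $m$ is unrestricted. For bilinear neurons, Bartan and Pilanci [4] round a semidefinite program (SDP) to a binary network whose objective is within a constant factor of the optimum, up to an additive error that decreases with the width. They ask whether this extends to deeper networks, suggest polynomial approximations of ReLU, and ask how far overparameterization can remove computational barriers.

Both extensions lead first to degree four. Two quadratic layers have this degree. So does the first best approximation of ReLU on a symmetric interval that is better than the quadratic one. We show that the achievable ratio is already polynomial in $d$ at this degree. Our reduction is unconditional, and its hardness consequences use the following assumption.

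**Hypothesis 1.** There is a constant $A$ such that satisfiability of 3CNF formulas with $s$ clauses cannot be decided in deterministic time $2^{O(s/\log^As)}$.

The Exponential Time Hypothesis (ETH) was refuted by an algorithm with running time $2^{O(s\log\log s/\sqrt{\log s})}$ [21]; see [20]. This excludes $A<1/2$. Unlike ETH, Hypothesis 1 is invariant under quasilinear reductions. For instance, it holds if a single function with uniform circuits of quasilinear size needs time $2^{s/\mathrm{polylog}\,s}$ to invert. It is stronger than the Almost-ETH of [20], which only excludes time $2^{s^{1-\Omega(1)}}$. We do not prove hardness under Almost-ETH or under $\mathrm P\ne\mathrm{NP}$.

### 1.1 Prior work

Livni, Shalev-Shwartz and Shamir [19] proposed polynomial networks as a tractable alternative to standard ones. Hardness results for ReLU networks and for deep networks with discrete weights appear in [13, 15, 27]. They do not determine the approximability of (1).

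The dual constraint of (1) maximizes a polynomial over the hypercube. Bilinear forms admit a constant-factor approximation [2], and Khot and Naor [18] gave an $O(\sqrt{d/\log d})$-approximation for trilinear forms. For fixed degree, Håstad and Venkatesh [17] excluded factors $2^{(\log d)^{1-\epsilon}}$ unless NP has quasipolynomial algorithms. Polynomial gaps are supported by average-case conjectures and by lower bounds for restricted algorithms [3, 24].

The corresponding question for constraint satisfaction is tied to the sliding scale conjecture [5]. Known proof systems reach almost polynomially small error with a constant number of queries [10], or polynomially small error with a growing number of queries [11]. Subexponential reductions have also given almost polynomial factors [20]. We know of no earlier reduction from worst-case satisfiability, even under ETH, that gives a fixed polynomial factor for multilinear forms of constant degree or for maximum constraint satisfaction of constant arity.

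Several of our ingredients have precedents. Sorting is used to verify table lookups in [14], and guessing a histogram before searching for a bijection is used in [8]. Our treatment of approximate subrings follows [7, 25]. Conditioning on a few coordinates comes from parallel repetition and direct product testing [12, 22]. Decoding along a curve and Fourier analysis of Hadamard codes are standard in probabilistically checkable proofs. The new steps are a sorting test with polynomially small error and its realization in degree four.

### 1.2 Notation

We write $[M]=\{1,\dots,M\}$, and $|b|$ for the Hamming weight of a vector $b$. Products and quotients of vectors are coordinatewise. Random choices are uniform unless stated otherwise. Sections 3 and 4.1 and the Appendix use $x,y,u,v$ for vectors over finite fields.

## 2 Lifting Proof Testers to Training Data

A *tester* consists of a set of cells, an answer set $\{0,1\}^\lambda$ and a list of seeds. Each seed $\rho$ specifies four cells $i_1,\dots,i_4$ and a rational payoff $\operatorname{pay}_\rho(a_1,\dots,a_4)\in[-1,1]$. A *proof* assigns an answer to every cell. It is *perfect* if its payoff is 1 for every seed. The *dimension* $N$ is the number of cell-answer pairs.

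Let $\chi_{i,a}\in\mathbb R^N$ have entry $2^{-\lambda}(-1)^{a\cdot z}$ at each position $(i,z)$, and zeros elsewhere. For $w\in[-1,1]^N$ put $\hat w(i,a)=w^T\chi_{i,a}$. Parseval's identity gives $\sum_a\hat w(i,a)^2\le1$. Define

$$\mathcal T(w_1,\dots,w_4)=\mathbb E_\rho\sum_{a_1,\dots,a_4}\operatorname{pay}_\rho(a_1,\dots,a_4)\prod_{l=1}^4\hat w_l(i_l,a_l).$$

Let $\|\mathcal T\|$ be its maximum over $w_l\in[-1,1]^N$, or equivalently over sign vectors.

**Theorem 1 (Reduction to training).** Fix a rational polynomial $\sigma$ of degree $k\ge4$ with leading coefficient $\sigma_k$, and put $c_\sigma=2^kk!\,\sigma_k$. From a tester one can construct, in polynomial time, a data set in dimension $d=kN$ with the following properties.

(a) If there is a perfect proof, a network with $2^k$ neurons and all weights in $\{-1,1\}$ fits the data exactly.

(b) Every network with $u_j\in[-1,1]^d$ satisfies

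$$\frac2{|c_\sigma|}\sum_i|f(x_i)-y_i|+\|\mathcal T\|^{\lfloor k/4\rfloor}\|\alpha\|_1\ge2^k.$$

The next two subsections prove the theorem.

### 2.1 Constructing the data

Run the tester with $g=\lfloor k/4\rfloor$ independent seeds and multiply the payoffs. The vector $e_i=\sum_a\chi_{i,a}$ is the standard basis vector at $(i,0)$. For each choice of seeds, list

- the tuple $(e_{i_1},\dots,e_{i_{4g}})$, with flag 1;
- the tuple $(\chi_{i_1,a_1},\dots,\chi_{i_{4g},a_{4g}})$, with flag 0, for every answer sequence of payoff less than 1.

Pad every tuple to length $k$ with a fixed $e_i$. A tuple $(x^1,\dots,x^k)$ with flag $b$ contributes the samples

$$x=(\epsilon_1x^1,\dots,\epsilon_kx^k),\qquad y=c_\sigma b\prod_l\epsilon_l,\qquad\epsilon\in\{-1,1\}^k.$$

### 2.2 Polarization

Both claims follow from the identity

$$\sum_\epsilon\Big(\prod_l\epsilon_l\Big)\sigma\Big(\sum_l\epsilon_lt_l\Big)=c_\sigma\prod_lt_l.\tag{2}$$

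For (a), let $\Pi$ be a perfect proof and set $w(i,z)=(-1)^{\Pi(i)\cdot z}$. Then $\hat w(i,a)=\mathbf 1[a=\Pi(i)]$, so $\prod_lw^Tx^l$ equals the flag of every listed tuple. By (2), the neurons $(\epsilon_1w,\dots,\epsilon_kw)$ with output weights $\prod_l\epsilon_l$ fit all samples.

For (b), split $u_j$ into $k$ blocks $u_j^l$ and define the multilinear function

$$F(x^1,\dots,x^k)=\sum_\epsilon\Big(\prod_l\epsilon_l\Big)f(\epsilon_1x^1,\dots,\epsilon_kx^k)=c_\sigma\sum_j\alpha_j\prod_l(u_j^l)^Tx^l.$$

On a listed tuple, $F$ differs from $2^kc_\sigma b$ by at most the total error on that tuple's samples. For fixed seeds, abbreviate the padded tuples by $e$ and $\chi_a$. Multilinearity gives

$$\sum_a\operatorname{pay}(a)F(\chi_a)=F(e)-\sum_a(1-\operatorname{pay}(a))F(\chi_a).$$

The right side is within $2\sum_i|f(x_i)-y_i|$ of $2^kc_\sigma$. The average of the left side over the seeds has absolute value at most $|c_\sigma|\,\|\mathcal T\|^g\|\alpha\|_1$. This proves (b). ∎

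### 2.3 Deep quadratic networks

Consider $H\ge2$ hidden layers. First-layer units are $(u^Tx)^2$ with $u\in[-1,1]^d$. Each later unit squares a combination of the previous layer's units whose coefficients have $\ell_1$ norm at most 1. The output weights are $\alpha$.

Theorem 1 holds for these networks with the data for $\sigma(t)=t^k$, where $k=2^H$. For (a), use chains of squares. For (b), each top unit lies in the absolutely convex hull of products of $k$ linear forms with coefficients in $[-1,1]$. Such a product contributes to $F$ a sum of $k!$ rank-one terms, each with coefficient $2^k$, so the same bound applies.

## 3 Compressing Polynomials by Sorting

Fix $A\ge1$ and a 3CNF formula with $s$ clauses, where $s$ is large. Constants may depend on $A$. Dinur's theorem [9], as stated in [20, Theorem 6], produces in polynomial time a 3CNF formula with $s'\le s\cdot\mathrm{polylog}\,s$ clauses in which each variable occurs in at most $\Delta$ clauses. It is satisfiable if the input is, and otherwise every assignment violates at least an $\varepsilon$ fraction of its clauses. Here $\Delta$ and $\varepsilon$ are absolute constants. Taking disjoint copies, we may assume $s'\ge s$. Put

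$$M=\lfloor s/\log^{A+1}s\rfloor,\qquad\eta=\varepsilon/(64\Delta),$$

and choose a prime $q\in[\log s,2\log s]$. All questions and answers will have $O(M\log q)$ bits.

### 3.1 Words and sampled clauses

Split the variables into $M$ *words*, each with at most $4s'/M$ variables. Let $h=\lceil q^{1/20}\rceil$, and choose a constant $r\ge2$ with $h^r\ge4s'/M$. Identify the variables of each word with distinct points of $[h]^r\subset\mathbb F_q^r$. An assignment to word $i$, with zeros at unused grid points, extends to a polynomial $g_i$ of total degree at most $rh$.

Let $T$ be a random walk with $M\lceil\log q\rceil$ vertices on a constant-degree expander whose vertices are the clauses. There are $q^{O(M)}$ walks. By the hitting property of expander walks, there is a constant $\zeta>0$ such that

$$\Pr[T\text{ misses a given set of at least }\varepsilon s'/2\text{ clauses}]\le q^{-\zeta M}.\tag{3}$$

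Put $t=\lceil3\lceil\log q\rceil/\eta\rceil$. For each word, list its variables that occur in $T$. Truncate the list, or pad it with grid points, to length $t$. At most $\eta M$ lists are truncated. We say that $z\in(\{0,1\}^t)^M$ *satisfies* $T$ if, ignoring padding, it satisfies every clause of $T$ whose variables are all listed.

Let $\gamma_i$ be the curve of degree less than $t$ whose value at $j\in[t]$ is the $j$th listed point of word $i$. Choose independent $\ell_i=(\ell_i^1,\ell_i^2)\in(\mathbb F_q^r)^2$, write $L=(T,\ell)$, and define

$$\Phi_i(\xi)=\gamma_i(\xi^0)+\xi^1\ell_i^1+\xi^2\ell_i^2.$$

We draw independent $\xi_i$ from $\Xi=\mathbb F_q\times\mathbb F_q^*\times\mathbb F_q$ and set $x_i=\Phi_i(\xi_i)$. Given $T$, the points $x_i$ are independent and uniform.

Put $D=rht\le q^{1/10}$. Let $\mathcal C$ be the set of trivariate polynomials $f$ of degree at most $D$ for which

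$$Z(f):=(f(j,0,0))_{j\in[t]}\in\{0,1\}^t.$$

For an honest assignment, $f_i=g_i\circ\Phi_i$ belongs to $\mathcal C$, and $Z(f_i)$ contains the listed bits of word $i$.

The tuple $(f_1,\dots,f_M)$ is too long to be an answer. However, $|\mathcal C|\le q^{(D+1)^3}=s^{o(1)}$, so its *sorted* version is short. Fix an order on $\mathcal C$, and call a sorted tuple $\tau\in\mathcal C^M$ a *table*. There are at most $(M+1)^{|\mathcal C|}\le2^M$ tables. The sorting permutation is also too long to be an answer, so we only ask for its action on vectors.

### 3.2 Records

Let $C\ge4$ be the absolute constant of Lemma 1 in the Appendix. Put $\theta=\eta/C$ and $Q=q2^t$, and choose a prime $p$ with $(8Q)^{4/\theta}\le p\le q^{O(1)}$. Fix $\mathcal E\subset\mathbb F_p$ such that

$$|\mathcal E|\ge p^{1-\theta/2}/2,\qquad|\mathcal E\cap\phi(\mathcal E)|\le2p^{1-\theta}$$

for every affine bijection $\phi\ne\mathrm{id}$ of $\mathbb F_p$. A random set of density $p^{-\theta/2}$ has these properties, by the bounded differences inequality and a union bound over $\phi$. Exhaustive search finds one in time $2^{\mathrm{polylog}\,s}$.

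Let $\Omega=\Xi\times[\nu]$, with $\nu$ maximal subject to $Q|\Omega|\le|\mathcal E|$. Then $|\Omega|\ge2p^{1-3\theta/4}$, and hence

$$|\Omega|\ge p^{1-\theta},\qquad|\mathcal E\cap\phi(\mathcal E)|\le p^{-\theta/4}|\Omega|\quad(\phi\ne\mathrm{id}).\tag{4}$$

Fix an injection $\operatorname{Enc}:\Omega\times\mathbb F_q\times\{0,1\}^t\to\mathcal E$. For $\omega_i\in\Omega$ we write $\xi_i$ for its first component.

Let $R=\mathbb F_p^M\times\mathbb F_p^M$. The first factor represents the original order and the second represents the sorted order. A *record* for $(L,\omega)$, where $\omega\in\Omega^M$, is a table $\tau$ together with $\mathbf a=(a,a')\in R$ of the form

$$a_i=\operatorname{Enc}(\omega_i,y_i,z_i),\qquad a'_j=\operatorname{Enc}\big(\omega'_j,\tau_j(\xi'_j),Z(\tau_j)\big).$$

Here $\omega'\in\Omega^M$ and $y\in\mathbb F_q^M$ are arbitrary, and $z$ must satisfy $T$. A record determines its $y$ and $z$.

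Given a satisfying assignment, the honest record has $y_i=g_i(x_i)$ and $z_i=Z(f_i)$. Its vector $a'$ is obtained from $a$ by a permutation that sorts $(f_i)$ and depends only on $L$. The graph of this permutation on $\mathbb F_p^M$ is a subring of $R$. The next theorem says that a very weak form of this closure property already implies satisfiability.

**Theorem 2 (Soundness of sorting).** There is a constant $c_0>0$ with the following property. Suppose that the formula is unsatisfiable, and let $G:(\mathbb F_q^r)^M\to\mathbb F_q^M$ be arbitrary. For each $L$, choose records for any set of $\omega$'s, an element $\mathbf a_0\in R$, and graphs of arbitrary functions

$$U=\{(u,P(u)):u\in\mathbb F_p^M\},\qquad Y=\{(P'(v),v):v\in\mathbb F_p^M\}.$$

Then, for random $L,\omega$ and independent $\mathbf u_1,\mathbf u_2\in U$,

$$\Pr\big[\text{a record was chosen},\ y=G(x),\ (\mathbf a-\mathbf a_0)(\mathbf u_1-\mathbf u_2)\in Y\big]\le p^{-c_0M}.$$

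The proof is in Sections A.1–A.4.

## 4 Main Result: The Optimal Ratio Is Polynomial in the Dimension

### 4.1 A tester with four queries

The sum $\sum_ia_iu_iv_i$ is unchanged when all three vectors undergo the same permutation. Our tester checks this single equation. Each of the three sorted vectors is read from two cells, and no cell knows all three questions.

> **Algorithm 1: Sorting tester**
>
> 1. Draw $L$, $\omega\in\Omega^M$ and $u,v\in\mathbb F_p^M$.
> 2. Read a record and $u'\in\mathbb F_p^M$ from cell $(1,L,\omega,u)$. Read $u',v'\in\mathbb F_p^M$ from cell $(2,L,u,v)$. Read $v'$ and a record from cell $(3,L,v,\omega)$. Read $y$ from cell $(4,x)$.
> 3. Pay 0 if an answer is malformed, if repeated items disagree, or if $y$ differs from the record's $y$.
> 4. Otherwise pay 1 if $\sum_ia_iu_iv_i=\sum_ja'_ju'_jv'_j$, and pay $-1/(p-1)$ if not.

For a satisfiable formula, use the honest records, apply the sorting permutation to $u$ and $v$, and store $(g_i(x_i))_i$ in cell $(4,x)$. This proof is perfect.

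**Theorem 3 (Quartic gap).** For every $A\ge1$ there is $\delta_0>0$ such that the tester of Algorithm 1 can be constructed in deterministic time $2^{O(s/\log^As)}$ and has the following properties. If the formula is satisfiable, there is a perfect proof, so $\|\mathcal T\|\ge1$. Otherwise $\|\mathcal T\|\le N^{-\delta_0}$.

The proof is completed in Section A.5.

### 4.2 Consequences for training

**Theorem 4 (Main result).** Assume Hypothesis 1. There is $\delta>0$ such that, for every fixed rational polynomial $\sigma$ of degree $k\ge4$, no polynomial-time algorithm can do either of the following.

1. Approximate $p^*$ within a factor $d^{\delta k}$.
2. Given data fit exactly by $2^k$ neurons with all weights in $\{-1,1\}$, find a network of any width with $u_j\in[-1,1]^d$, total absolute error at most $|c_\sigma|$, and $\|\alpha\|_1\le d^{\delta k}$.

Both statements also hold for the networks of Section 2.3, with $k=2^H$. Conversely, and unconditionally, (1) has a polynomial-time $(d+1)^{k/2}$-approximation for each fixed $k$.

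*Proof.* Apply Theorems 3 and 1, with $A$ from Hypothesis 1. Choose a rational $\gamma\in[N^{-\delta_0},2N^{-\delta_0}]$, and put $g=\lfloor k/4\rfloor$ and $\beta d=|c_\sigma|\gamma^g/(2n)$. If the formula is satisfiable, then $p^*\le\gamma^g2^k|c_\sigma|/(2n)$. Otherwise $p^*\ge2^k|c_\sigma|/(2n)$. Since $g\ge k/7$ and $d=kN$, the ratio exceeds $d^{\delta_0k/8}$ for large $s$.

In the unsatisfiable case, total error at most $|c_\sigma|$ also forces $\|\alpha\|_1\ge\gamma^{-g}$. Thus, with $\delta=\delta_0/8$, either algorithm would decide satisfiability in time $2^{O(s/\log^As)}$.

For the converse, take a $2k$-wise independent multiset $\mathcal V\subset\{-1,1\}^d$ of size $d^{O(k)}$ [1]. Put $\mathcal K(u,v)=\sum_{|S|\le k}\prod_{i\in S}u_iv_i$. The monomials of degree at most $k$ are orthonormal on $\mathcal V$. Hence, for every binary $u$,

$$\sigma(u^Tx)=\mathbb E_{v\in\mathcal V}\,\mathcal K(u,v)\sigma(v^Tx),\qquad\mathbb E_{v\in\mathcal V}|\mathcal K(u,v)|\le(d+1)^{k/2}.$$

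Restricting the neurons to $\mathcal V$ therefore loses at most this factor, and the restricted problem is a linear program. ∎

**Remark 1.** If $|\alpha_j|\le1$, the second statement is a lower bound on overparameterization. Constant width suffices to fit the data, but an efficient algorithm cannot fit them with width $d^{\delta k}$.

**Remark 2.** The average loss tolerated in Theorem 4 is inverse polynomial. This is the precision that algorithms with running time polynomial in the inverse error, such as that of [4], provide.

**Corollary 1.** Under Hypothesis 1, there is $\delta>0$ such that neither of the following can be approximated in polynomial time within the $\delta$th power of the instance size:

(a) the maximum of a 4-linear form over sign vectors, and hence the advantage over a random assignment in weighted Max-4-Lin;

(b) the value of a constraint satisfaction problem of arity five with an alphabet of polynomial size.

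*Proof.* Part (a) follows from Theorem 3. For (b), the variables are the records and the values of $G,P,P'$ in Theorem 2. For each $(L,\omega,u_1,u_2,v)$, require $y=G(x)$ and $\mathbf a(\mathbf u_1-\mathbf u_2)=(P'(v),v)$, where $\mathbf u_i=(u_i,P(u_i))$. This constraint reads five variables. The satisfied fraction is $p^{-M}$ times the probability in Theorem 2 with $\mathbf a_0=0$. The optimum is thus $p^{-M}$ for satisfiable formulas and at most $p^{-(1+c_0)M}$ otherwise. The instance has size $p^{O(M)}$. ∎

## 5 Conclusion

Under Hypothesis 1, the constant-factor guarantee for wide bilinear networks does not survive a quartic activation or a second quadratic layer. For two-layer networks, the optimal ratio is $d^{\Theta(k)}$ at every degree $k\ge4$.

Our argument does not cover degree three, and our exponent $\delta$ is small and depends on $A$. Sorting saves only polylogarithmic factors in the exponent of the reduction, so hardness under Almost-ETH or $\mathrm P\ne\mathrm{NP}$ would require a further idea.

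## A Proofs

### A.1 Approximate subrings copy coordinates

We use the following facts. The first four can be found in [26]. Here $E(X)$ is the number of solutions of $x_1+x_2=x_3+x_4$ in a subset $X$ of a finite abelian group.

- **(F1)** An equation $\pm x_1\pm x_2\pm x_3=0$ has at most $E(X_1)^{1/4}E(X_2)^{1/4}|X_3|^{1/2}$ solutions with $x_i\in X_i$.
- **(F2)** (Balog–Szemerédi–Gowers.) If $E(X)\ge|X|^3/K$, then some $X'\subset X$ has $|X'|\ge(2K)^{-O(1)}|X|$ and $|X'+X'|\le(2K)^{O(1)}|X'|$.
- **(F3)** If $|X+X|\le K|X|$, then $|iX-jX|\le K^{i+j}|X|$.
- **(F4)** If $|X+X'|\le K|X'|$, then at most $K$ translates of $X'-X'$ cover $X$.
- **(F5)** If $X_1,\dots,X_4\subset\mathbb F_p$ and $\prod_i|X_i|>p^3$, then $X_1+X_2+X_3X_4=\mathbb F_p$ [23].
- **(F6)** A map between finite abelian groups that fails additivity on a fraction $\epsilon<1/6$ of pairs agrees with a homomorphism outside a fraction $2\epsilon$ of points [6].

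**Lemma 1.** There is an absolute constant $C\ge4$ with the following property. Assume (4) with $0<\theta\le1/4$. Let $0<c\le\theta^2/C$, let $p$ be large in terms of $c$, and put $K=p^{cM}$. Fix $L$, and take $U,Y,\mathbf a_0$ as in Theorem 2. Suppose that $S\subset\Omega^M$ has density at least $1/K$, and that every $\omega\in S$ has a record with

$$\Pr_{\mathbf u_1,\mathbf u_2\in U}[(\mathbf a(\omega)-\mathbf a_0)(\mathbf u_1-\mathbf u_2)\in Y]\ge1/K.$$

Then there are $\pi:[M]\to[M]$ and $S'\subset S$, of density at least $K^{-C}$ in $\Omega^M$, such that each $\omega\in S'$ has $a_i(\omega)=a'_{\pi(i)}(\omega)$ for all but $C\theta M$ indices $i$.

*Proof.* All implied constants in this proof are absolute. Write $b\lesssim b'$ for $b\le K^{O(1)}b'$. Write $X\prec X'$ if $K^{O(1)}$ translates of $X'$ cover $X$. We may assume $K\ge16^M$.

**Step 1: Invertible multipliers.** Put $\mathbf e=(e,e')=\mathbf a(\omega)-\mathbf a_0$. The equation $e_i=0$ determines $\omega_i$. Thus the $\omega$ for which $e$ has more than $6cM$ zeros have density at most $2^M|\Omega|^{-6cM}\le1/(2K)$. Discard them.

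For a remaining $\omega$, fix $\mathbf u_2$ for which at least $p^M/K$ choices of $\mathbf u_1$ succeed. The resulting elements of $Y$ have at least $p^M/K^7$ distinct first components, and hence at least as many distinct second components. These vanish wherever $e'$ does, so $e'$ has at most $7cM$ zeros.

Let $\mathbf e^*$ be $\mathbf e$ with its zeros replaced by ones. Let $Y^*$ be the Hamming neighborhood of $Y$ of radius $13cM$. It has $\lesssim1$ elements with any given second component, so $|Y^*|\lesssim p^M$. The equation

$$\mathbf e^*\mathbf u_1-\mathbf e^*\mathbf u_2=\mathbf y,\qquad\mathbf u_1,\mathbf u_2\in U,\quad\mathbf y\in Y^*,\tag{5}$$

has at least $p^{2M}/K$ solutions.

**Step 2: An approximately invariant set.** Use (F2) repeatedly to remove pieces from $U$ and from $Y^*$, until each remainder has energy below $K^{-C_1}p^{3M}$. There are $\lesssim1$ pieces, and each piece $X$ has $|X|\gtrsim p^M$ and $|X+X|\lesssim p^M$. Multiplication by the unit $\mathbf e^*$ preserves energy. By (F1), for a large absolute $C_1$, fewer than half of the solutions of (5) have $\mathbf u_1$ or $\mathbf y$ in a remainder.

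So for each $\omega$ there are pieces $U_1\subset U$ and $Y_1\subset Y^*$, an element $\mathbf u_2$, and a set $U_\omega\subset U_1$ such that

$$|U_\omega|\gtrsim p^M,\qquad\mathbf e^*(U_\omega-\mathbf u_2)\subset Y_1.\tag{6}$$

Restrict $S$ to a subset of density $\gtrsim1$ on which the two pieces are fixed. Put $B=Y_1-Y_1$. By (F3), (F4) and (6),

$$B+B\prec B,\qquad\mathbf e^*U_1\prec B,\qquad Y_1\prec\mathbf e^*(U_1-U_1).$$

Let $\mathbf f$ be the value of $\mathbf e^*$ at one fixed element of $S$. Then $(\mathbf e^*/\mathbf f)Y_1\prec\mathbf e^*(U_1-U_1)\prec B$. Consequently $(\mathbf e^*/\mathbf f)B\prec B$ for every $\omega\in S$.

**Step 3: A weight inequality.** Call $\mathbf b\in R$ *tame* if $\mathbf bB\prec B$. Since $B=-B$ and $B+B\prec B$, any fixed number of additions, subtractions and multiplications preserves tameness. The identity is tame, and so is every vector of weight $O(cM)$. In particular, $\mathbf b(\omega):=\mathbf e/\mathbf f$ is tame.

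We claim that every tame $\mathbf b=(b,b')$ satisfies

$$|b|\le|b'|+O(cM).\tag{7}$$

By (6), the first projection of $B$ has $\gtrsim p^M$ elements, so $|\mathbf bB|\gtrsim p^{|b|}$. Next, suppose that $F\subset B$ has constant second component. Since $Y_1$ has $\gtrsim p^M$ distinct second components, (F3) gives $|F|p^M\lesssim|F+Y_1|\lesssim p^M$. Hence $|F|\lesssim1$. The set $\mathbf bB\prec B$ has at most $p^{|b'|}$ second components, so $|\mathbf bB|\lesssim p^{|b'|}$. This proves (7).

**Step 4: Generating all vectors.** The first components $b(\omega)$ are distinct. By (7) applied to differences, $\lesssim1$ elements of $S$ share a second component $b'(\omega)$. The set $X$ of these second components therefore has size $\gtrsim p^{(1-\theta)M}$.

Write $\approx$ for Hamming distance $O(\theta M)$. We claim that every $g\in\mathbb F_p^M$ satisfies

$$g\approx b'_1+b'_2+b'_3b'_4\quad\text{for some }b'_1,\dots,b'_4\in X.\tag{8}$$

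Choose the four vectors one coordinate at a time. For each prefix, track the fraction of suffixes that complete it to an element of $X$, and consider the distribution of the next coordinate among these completions.

If one of the four distributions has an atom of mass at least $p^{-7/8}$, choose a most likely value in each. The product of the four fractions grows by a factor of at least $p^{1/8}$.

Otherwise, each distribution has at least $p^{7/8}/2$ values of mass at least $1/(2p)$. By (F5) we can choose such values so that the equation in (8) holds at this coordinate. The product falls by a factor of at most 16.

The product starts at $\gtrsim p^{-4\theta M}$ and never exceeds 1. So the first case occurs $O(\theta M)$ times, which proves (8).

**Step 5: Decoding a homomorphism.** For each $g$, choose tame elements $\mathbf b_l=\mathbf b(\omega_l)$ that realize (8), and set $\psi(g)=b_1+b_2+b_3b_4$. Applying (7) to the corresponding expressions in tame elements gives, for all $g,\tilde g$ and all $\omega\in S$,

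$$\psi(g+\tilde g)\approx\psi(g)+\psi(\tilde g),\quad\psi(g\tilde g)\approx\psi(g)\psi(\tilde g),\quad\psi(1)\approx1,\quad\psi(b'(\omega))\approx b(\omega).$$

Apply (F6) to each output coordinate, using the zero map when the failure rate is at least $1/6$. This gives a linear map $\lambda$ with $\mathbb E_g|\psi(g)-\lambda(g)|=O(\theta M)$. Averaging $\psi(g)\approx\psi(g+\tilde g)-\psi(\tilde g)$ over $\tilde g$ shows that $\psi(g)\approx\lambda(g)$ for every $g$.

A nonzero bilinear form is nonzero on at least a quarter of all pairs. Thus, for all but $O(\theta M)$ indices $i$, we have $\lambda_i(g\tilde g)=\lambda_i(g)\lambda_i(\tilde g)$ identically, and $\lambda_i(1)=1$. Such a map $\lambda_i$ is a coordinate projection $g\mapsto g_{\pi(i)}$. Define $\pi$ arbitrarily at the other indices. For each $\omega\in S$, we conclude that $b_i(\omega)=b'_{\pi(i)}(\omega)$ outside $O(\theta M)$ indices.

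**Step 6: Removing affine changes.** The last equation reads $a_i(\omega)=\phi_i(a'_{\pi(i)}(\omega))$, where the affine bijection $\phi_i$ depends only on $\mathbf a_0$, $\mathbf f$ and $\pi$. If $\phi_i\ne\mathrm{id}$, it forces $a_i(\omega)\in\mathcal E\cap\phi_i(\mathcal E)$. By (4), this confines $\omega_i$ to a fixed set of density at most $p^{-\theta/4}$.

The $\omega$ for which this happens at $\theta M$ or more indices have density at most $2^Mp^{-\theta^2M/4}$. For large $C$, this is less than half the density of $S$. Removing them leaves the required set $S'$. ∎

### A.2 Separating the words

**Lemma 2.** Let $\alpha>0$ be a small constant and let $q$ be large. Assign a tuple $f^L\in\mathcal C^M$ to each $L$, and fix $I\subset[M]$ with $|I|\ge M/2$. Suppose that $f_i^L(\xi_i)=G(x)_i$ for all $i\in I$ on an event $\mathcal A$ of probability at least $q^{-\alpha M}$.

Then there are functions $G_i:\mathbb F_q^r\to\mathbb F_q$ and a subevent of $\mathcal A$, of probability at least $q^{-O(\alpha^{1/4})M}$, on which $f_i^L(\xi_i)=G_i(x_i)$ for all but $O(\alpha^{1/4})M$ indices in $I$. The constants depend only on $r$.

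*Proof.* Fix $T$ and one word, and put $(\mathcal M\varphi)(\ell_i)=\mathbb E_{\xi_i}\varphi(x_i)$. Two independent choices of $\xi_i$ give independent uniform points unless their pairs $(\xi^1,\xi^2)$ are proportional, which has probability $1/q$. With $1/\varrho=1/2+1/(2r)$, it follows that

$$\|\mathcal M\varphi\|_2^2\le\|\varphi\|_1^2+q^{-1}\|\varphi\|_2^2\le2\|\varphi\|_\varrho^2.$$

This bound tensorizes by Minkowski's inequality. For any collection of words, and any sets $X,X'$ of values of their $\ell$'s and $x$'s, we get

$$\Pr[\ell\in X,\ x\in X']\le2^{M/2}\Pr[X]^{1/2}\Pr[X']^{1/\varrho}.$$

Take entropies to base $q$. Suppose that a distribution $\mu$ of $(\ell,x)$ has relative entropy $\mathcal D$ with respect to the original one. Suppose also that a variable $W$ is, on the support of $\mu$, both a function of $\ell$ and a function of $x$. Let $X_w,X'_w$ be the level sets of these functions. The log-sum inequality and Gibbs' inequality give

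$$\mathcal D\ge\sum_w\mu(w)\log_q\frac{\mu(w)}{\Pr[X_w\times X'_w]}\ge\frac{H(W)}{2r}-\frac M2\log_q2.\tag{9}$$

Now condition on $\mathcal A$, which costs relative entropy at most $\alpha M$, and write $y=G(x)$. For $J\subset I$, put $\mathcal Z=(T,\ell_J,\xi_J)$. Given $\mathcal Z$, the vector $y_J$ is both a function of $\ell_{J^c}$ and a function of $x_{J^c}$. By (9) and the chain rule, $H(y_J\mid\mathcal Z)\le3r\alpha M$ for large $q$. Also $H(x_{J^c}\mid\mathcal Z)\ge r|J^c|-\alpha M$, so the mutual information between $x_{J^c}$ and $\mathcal Z$ given $x_J$ is at most $\alpha M$. Hence

$$H(x_J,y_J)\le r|J|+4r\alpha M.\tag{10}$$

Reveal $\lceil\sqrt\alpha M\rceil$ distinct indices of $I$ in random order. By (10) and the chain rule, there is $J$ with $|J|\le\sqrt\alpha M$ such that $W=(x_J,y_J)$ satisfies

$$\mathbb E_{i\in I\setminus J}H(x_i,y_i\mid W)\le r+4r\sqrt\alpha.$$

On the other hand,

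$$\sum_{i\in I\setminus J}H(x_i\mid W)\ge H(x_I)-H(W)\ge r|I\setminus J|-O(\alpha M).$$

Thus the average of $H(y_i\mid x_i,W)$ over $I\setminus J$ is $O(\sqrt\alpha)$.

For each $i$ and each value of $(x_i,W)$, list the values of $y_i$ whose conditional probability is at least $q^{-\alpha^{1/4}}$. By Markov's inequality, the expected number of indices at which $y_i$ is unlisted is $O(\alpha^{1/4})M$. With conditional probability at least $1/2$, the number is at most twice this bound.

Within this event, fix the most likely joint value of $W$ and the positions of the $y_i$ in their lists, assigning position 1 to unlisted values. There are at most $q^{(r+1)|J|+\alpha^{1/4}M}$ possibilities. Let $G_i(x_i)$ be the list entry at the fixed position, or zero if there is none. Set $G_i=0$ outside $I\setminus J$. ∎

### A.3 Decoding one word

We use the line-point theorem [16, Theorem 1.5]. There is an absolute $\tau_0>0$ with the following property. If $\epsilon>\epsilon_0>(D/q)^{\tau_0}$, and a function on $\mathbb F_q^r$ has average agreement at least $\epsilon$ with degree-$D$ polynomials on lines, then it has agreement at least $\epsilon-\epsilon_0$ with a global polynomial of degree at most $D$.

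**Lemma 3.** Fix $0<\kappa\le\min(\tau_0/2,1/8)$ and let $q$ be large. For every $G_i:\mathbb F_q^r\to\mathbb F_q$ there is a nonempty list $\Lambda_i$ of at most $3q^\kappa$ polynomials such that, for every $T$,

$$\mathbb E_{\ell_i}\ \max_{f\in\mathcal C\setminus\{g\circ\Phi_i\,:\,g\in\Lambda_i\}}\ \Pr_{\xi_i}[f(\xi_i)=G_i(x_i)]\le q^{-\kappa/2}.$$

*Proof.* List zero and all polynomials of degree at most $D$ that have agreement at least $q^{-\kappa}$ with $G_i$. Distinct polynomials agree on at most a $D/q$ fraction of points, so the Johnson bound gives the stated list size.

Call a point *explained* if $G_i$ agrees there with a listed polynomial. Replace the values at explained points by independent random values. By Hoeffding's inequality, a fixed polynomial matches more than $q^{r-\kappa}$ new values with probability at most $\exp(-q^{r-2\kappa}/2)$. There are at most $q^{(D+1)^r}$ polynomials of degree at most $D$. So some outcome has agreement at most $2q^{-\kappa}$ with each of them. By the line-point theorem, its average best agreement on lines is at most $3q^{-\kappa}$.

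For fixed $(\xi^0,\xi^1)$, the map $\xi^2\mapsto\Phi_i(\xi)$ is a uniform line, unless $\ell_i^2=0$. Unexplained points therefore contribute at most $3q^{-\kappa}+q^{-r}$ to the expectation. Agreement at an explained point implies $f(\xi_i)=g(\Phi_i(\xi_i))$ for some listed $g$. By the Schwartz–Zippel lemma, this contributes at most $3q^\kappa Dt/(q-1)$. The sum is at most $q^{-\kappa/2}$. ∎

### A.4 Proof of Theorem 2

Put $\kappa=\min(\tau_0/2,1/8,\zeta/2)$. Choose $\alpha$ so small that Lemma 2 has at most $\eta M$ exceptional indices and gives probability at least $q^{-\kappa\eta M/4}$. Since $p\le q^{O(1)}$, we can then choose a constant $c\le\theta^2/C$ such that $K=p^{cM}$ satisfies $K^{C+2}\le q^{\alpha M}$. Set $c_0=c/2$, and suppose that the probability in the theorem exceeds $K^{-1/2}$.

Call $L$ *good* if its conditional success probability is at least $K^{-1/2}/2$. At least a $K^{-1/2}/2$ fraction of the $L$ are good. For a good $L$, at least a $K^{-1/2}/4$ fraction of the $\omega$ have conditional success probability at least $K^{-1/2}/4$. At least a $2^{-M}$ fraction of these share a table $\tau$. For large $q$, they form a set $S$ to which Lemma 1 applies.

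Define $f_i^L=\tau_{\pi(i)}$ for good $L$, and define $f^L$ arbitrarily otherwise. Since $\operatorname{Enc}$ is injective and $C\theta=\eta$, each $\omega\in S'$ satisfies

$$f_i^L(\xi_i)=G(x)_i,\qquad Z(f_i^L)=z_i$$

outside at most $\eta M$ indices, where $z$ satisfies $T$. Fix the most likely set $I$ of nonexceptional indices. We obtain an event of probability at least $K^{-C-2}\ge q^{-\alpha M}$.

Apply Lemma 2 to this event, and apply Lemma 3 to each resulting $G_i$. The lists $\Lambda_i$ do not depend on $L$. We exclude two bad events.

1. For at least $\eta M$ indices, $f_i^L(\xi_i)=G_i(x_i)$ although $f_i^L\notin\Lambda_i\circ\Phi_i$. Given $L$, the $\xi_i$ are independent, and given $T$, the maxima in Lemma 3 are independent. So this has probability at most $2^Mq^{-\kappa\eta M/2}$.

2. For some $(g_i)\in\prod_i\Lambda_i$ and some set $J$ of at most $8\eta M$ words, the assignment given by $(g_i)$ satisfies every clause of $T$ that avoids $J$. Here a variable is true when its polynomial takes the value 1. At most $32\eta\Delta s'=\varepsilon s'/2$ clauses meet $J$, so at least $\varepsilon s'/2$ violated clauses avoid it. By (3), this has probability at most $2^M(3q^\kappa)^Mq^{-\zeta M}$.

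For large $q$, the two bounds sum to less than $q^{-\kappa\eta M/4}$. Some outcome in the subevent from Lemma 2 therefore avoids both. In this outcome, all but $3\eta M$ words have $f_i^L=g_i\circ\Phi_i$ for some $g_i\in\Lambda_i$, and also $Z(f_i^L)=z_i$. For these words, $g_i$ takes the values $z_i$ on the listed variables.

Let $J$ consist of the remaining words and the truncated words, so that $|J|\le4\eta M$. Since $z$ satisfies $T$, the second bad event occurs. This is a contradiction. ∎

### A.5 Proof of Theorem 3

Cells, answers and seeds have $O(M\log q)=o(s/\log^As)$ bits, and payoffs are computable in time polynomial in $s$. This gives the running time and $N\le p^{O(M)}$. Completeness was shown in Section 4.1.

Suppose that the formula is unsatisfiable and that $|\mathcal T(w_1,\dots,w_4)|\ge\epsilon$ for some $0<\epsilon\le1$. We construct a strategy for Theorem 2.

**Step 1: Independent answers.** Fix an $L$ that has records; other $L$ contribute zero. Denote a record by $\mathfrak r$. The first three cells provide Fourier coefficients

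$$F_1(\omega,\mathfrak r;u,u'),\qquad F_2(u,u';v,v'),\qquad F_3(v,v';\omega,\mathfrak r).$$

By Parseval's identity, there is a strictly positive probability distribution $\mu(\mathfrak r\mid\omega)$ that dominates both $\frac13\mathbb E_u\sum_{u'}F_1^2$ and $\frac13\mathbb E_v\sum_{v'}F_3^2$. Define $\mu(u'\mid u)$ and $\mu(v'\mid v)$ in the same way. Sample the three question-answer pairs independently, and put

$$\tilde F_1=F_1\big/\sqrt{\mu(\mathfrak r\mid\omega)\,\mu(u'\mid u)},$$

with $\tilde F_2,\tilde F_3$ defined likewise. Each $\tilde F_l$ has second moment at most 1. Its second moment is at most 3 when either argument is fixed. Moreover,

$$\mathcal T(w_1,\dots,w_4)=\mathbb E_L\,\mathbb E\big[\tilde F_1\tilde F_2\tilde F_3\,\hat w_4((4,x),y)\operatorname{pay}\big].$$

Put $\Gamma=56/\epsilon$. The kernel $|\tilde F_l|\mathbf 1[|\tilde F_l|>\Gamma]$ has all row and column means at most $3/\Gamma$. By Schur's test, its operator norm is at most $3/\Gamma$. Deleting these entries changes the expectation by at most $9/\Gamma$ for each $l$. Cauchy–Schwarz gives $\mathbb E|\tilde F_1\tilde F_2\tilde F_3|\le1$, so deleting the coefficients with $|\hat w_4|<1/\Gamma$ changes it by at most $1/\Gamma$. An expectation of magnitude at least $\epsilon/2$ remains.

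For each $x$, at most $\Gamma^2$ answers $y$ remain, so at most $\Gamma^2$ functions $G$ cover them. Write $\langle\mathbf b\rangle=\sum_ib_i-\sum_jb'_j$. The payoff in step 4 of Algorithm 1 is the average of $\chi(\langle\mathbf{auv}\rangle)$ over the nontrivial characters $\chi$ of $\mathbb F_p$, where $\mathbf u=(u,u')$ and $\mathbf v=(v,v')$. Select the best $G$ and $\chi$. Then, for each $L$, fix the best deterministic answer functions $\omega\mapsto\mathfrak r$, $u\mapsto u'$ and $v\mapsto v'$. We obtain

$$\epsilon_L:=\Big|\mathbb E_{\omega,u,v}\,H_1(\omega,u)H_2(u,v)H_3(v,\omega)\,\chi(\langle\mathbf{auv}\rangle)\Big|,\qquad\mathbb E_L\epsilon_L\ge\frac\epsilon{2\Gamma^5}.$$

Here $|H_l|\le1$. The coefficient $\hat w_4$ has been absorbed into $H_1$, which vanishes unless $y=G(x)$.

**Step 2: The large spectrum.** Define $\hat V(\mathbf b)=\mathbb E_v\,\chi(\langle\mathbf{bv}\rangle)$. Apply Cauchy–Schwarz first to duplicate $\omega$ and then to duplicate $u$. This gives

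$$\epsilon_L^4\le\mathbb E_{\omega,\omega_0,u_1,u_2}\ \mathbf 1[y=G(x)]\ \big|\hat V\big((\mathbf a(\omega)-\mathbf a(\omega_0))(\mathbf u_1-\mathbf u_2)\big)\big|.$$

Suppose that $\epsilon_L>0$. Fix the best $\omega_0$ and put $\mathbf a_0=\mathbf a(\omega_0)$. With probability at least $\epsilon_L^4/2$, we have $y=G(x)$ and the displayed argument lies in the set $\{|\hat V|\ge\epsilon_L^4/2\}$.

For every $b'$, Parseval's identity gives $\sum_b|\hat V(b,b')|^2=1$. This set is therefore covered by at most $4\epsilon_L^{-8}$ graphs over the second factor of $R$. Taking the best of them as $Y$, the event in Theorem 2 has conditional probability at least $\epsilon_L^{12}/8$.

Jensen's inequality and Theorem 2 now give

$$\frac18\Big(\frac\epsilon{2\Gamma^5}\Big)^{12}\le p^{-c_0M}.$$

Hence $\epsilon=O(p^{-c_0M/72})$. Since $N\le p^{O(M)}$, we conclude that $\|\mathcal T\|\le N^{-\delta_0}$ for a constant $\delta_0>0$ and all large $s$. Formulas of bounded size can be decided directly. ∎
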